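# The Exact Limits of Affine State Tracking at Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

State space models, gated linear RNNs and linear attention update each layer by an affine map. Brandoit et al. (2026) proved that a stack of such layers tracks only *definite* automata, provided that it must be correct at every length, under worst-case perturbations, with a bounded hidden state. We remove each proviso in turn.

At finite length the answer is exact. A stack of $s$ layers of range $D$, perturbed by at most $\eta$ per step, tracks a nondefinite automaton for at most $sm$ steps, where $m$ is the largest integer with $(1-2\eta/D)^m>1/2$. This holds for all widths and transition matrices, and it is attained when the layers know the position. Under independent noise of scale $\sigma$, typical runs forget their initial state after $O(sD^2/\sigma^2)$ steps, which is tight up to a factor $\log s$. With an unbounded state and relative errors, as in block floating point, stacks realize exactly the automata whose groups are all 2-groups. In that model, no affine stack of any width or depth counts modulo three.

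## 1 Introduction

*State tracking* asks a sequence model to report the current state of an automaton as it reads a word. The recurrent models that are trained in parallel are mostly affine in the hidden state of each layer. In exact arithmetic this restriction costs nothing, since every finite automaton acts linearly on one-hot vectors. The situation changes when each step is slightly perturbed.

Brandoit et al. (2026, Theorems 4.1 and F.25) showed that a perturbed affine stack realizes at most a definite automaton, one whose state is fixed by a bounded number of recent symbols. To our knowledge this is the strongest result of its kind, and it leaves three questions open. (i) For how many steps can a stack track a nondefinite automaton? Their length bounds cover a single layer that is either a uniform contraction or an isometry. (ii) Do typical runs fail, or only adversarial ones? (iii) What becomes possible when the hidden state may grow, as it can in floating point? We answer all three.

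1. The horizon is given by an exact formula in the depth, the range and the perturbation level. The same formula identifies which definite automata a given depth and precision can realize. It also shows that the earlier theorem survives when the range $D_t$ grows with time precisely if $\sum_t 1/D_t=\infty$ (Section 3).
2. Typical runs fail too. Under independent noise, the dependence of the hidden state on the initial state decays exponentially in total variation, up to the probability of overflow (Section 4).
3. With relative errors and no bound on the state, a layer holds one bit indefinitely, whatever its width. The realizable automata are exactly those whose transition monoid contains only 2-groups (Section 5).

Section 6 states what remains open. Appendix A reviews related work, and Appendix B contains the proofs.

## 2 Formalization

We use the framework of Brandoit et al. (2026), with a slightly larger class of stacks.

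**Automata.** The target is a semiautomaton $(Q,\Sigma,\delta)$ with $\Sigma$ finite and $|Q|=n$. A word $w=x_1\cdots x_L$ acts on $Q$ by $\delta_w=\delta_{x_L}\circ\cdots\circ\delta_{x_1}$, and these maps form the *transition monoid*. The target is *$k$-definite* if $\delta_w$ is constant for every word of length $k$, and *definite* if this holds for some $k$ (Perles et al., 1963).

**Affine stacks.** A *stack* of depth $s$ has a hidden state $h=(h^1,\dots,h^s)$, where layer $\ell$ lies in a space $\mathbb R^{d_\ell}$ with its own norm. At step $t$,

$$z_t^\ell=A_t^\ell h_{t-1}^\ell+b_t^\ell,\qquad h_t^\ell=z_t^\ell+e_t^\ell. \tag{1}$$

Here $z_t^\ell$ is the exact result and $e_t^\ell$ is the perturbation. The coefficients $(A_t^\ell,b_t^\ell)$ are arbitrary functions of the symbol $x_t$ and of the values of layers $1,\dots,\ell-1$ at steps $t-1$ and $t$. They need not be continuous, so gates, normalizations and MLPs between layers are all covered.

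A stack comes with an encoding $\iota$ of $Q$ into hidden states, whose values are the *code points*, and with a readout $\pi$ from hidden states to $Q$. A *clocked* stack may also let its coefficients and its readout depend on $t$. Every stack is in particular a clocked stack.

**Definition 2.1 (Correctness and range).** Fix $\eta>0$. An *$\eta$-trajectory* is a solution of (1) with $\|e_t^\ell\|\le\eta$ for all $t$ and $\ell$.

- The stack is *correct up to $L$* if $\pi(h_{|w|})=\delta_w(q)$ for all $q\in Q$, all $w$ with $|w|\le L$, and all $\eta$-trajectories of $w$ from $h_0=\iota(q)$.
- It has *range* $(D_t)_{t\ge1}$ if any two $\eta$-trajectories started at code points satisfy $\|h_t^\ell-h_t'^{\,\ell}\|\le D_t$ for all $t\ge1$ and all $\ell$.

In these terms, the theorem of Brandoit et al. says that a stack of constant range that is correct at every length has a definite target. They measure perturbations in one norm on the whole hidden state. By equivalence of norms, this makes no difference to that statement.

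## 3 Each layer adds a fixed number of steps

Assume $D_t>2\eta$ and put

$$\kappa_t:=1-\frac{2\eta}{D_t}.$$

Call an interval $I$ of steps *short* if $\prod_{t\in I}\kappa_t>1/2$.

**Theorem 3.1 (Exact horizon).** *Let $s,L\ge1$, and suppose the target is not $L$-definite. Some clocked stack of depth $s$ and range $(D_t)$ is correct up to $L$ if and only if $\{1,\dots,L\}$ splits into at most $s$ short intervals. The condition is necessary for all widths and all norms. When it holds, width $n$ and the $\ell_1$ norm suffice.*

The proof uses no spectral information. An affine layer transports the segment between two trajectories, so perturbations directed along this segment add up. Directed outward, they must not break the range, and this forces the layer to shrink the segment. Directed inward, they then close it as soon as the elapsed interval ceases to be short. Once a layer has merged, the layer above sees the same coefficients in both runs and merges in turn.

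At constant range, the same count decides which automata can be tracked forever.

**Theorem 3.2 (Exact class at a given precision).** *Let $D>4\eta$, and let $m$ be the largest integer with $(1-2\eta/D)^m>1/2$. Consider stacks of depth $s$ and constant range $D$.*

1. *A target in which every state has an incoming transition is tracked at every length by such a stack if and only if it is $sm$-definite. For other targets, being $sm$-definite is sufficient and being $(sm+1)$-definite is necessary.*
2. *For every nondefinite target, the largest $L$ up to which a clocked stack can be correct is exactly $sm$. Without a clock, $sm-1$ is attained.*

With $p$-bit fixed-point coordinates, $D/2\eta\approx2^p$, so the horizon is about $s\,2^p\ln2$. For $D/2\eta=2^8$, each layer is worth exactly 177 steps, however wide it is.

**Corollary 3.3 (How fast the range must grow).** *Let $D_t>4\eta$ for all $t$, and let the target be nondefinite. Some clocked stack of range $(D_t)$ is correct at every length if and only if $\sum_t1/D_t<\infty$.*

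The theorem of Brandoit et al. is the case of constant $D_t$. The corollary also covers every stack with $\|A_t^\ell\|_{\mathrm{op}}\le1$ and bounded $b_t^\ell$, since then $D_t=O(t)$. Linear attention, delta-rule layers and unitary layers with bounded inputs are of this kind. For spectral radius one, the earlier theorem concludes only that the reachable set is unbounded. Corollary 3.3 shows that these stacks also return a wrong state, at any depth.

## 4 Random perturbations only postpone the failure

Brandoit et al. (2026, Appendix D) point out that their theorem excludes a worst-case guarantee and does not say that every run fails. We now draw the perturbations at random. Throughout this section, all maps and sets are Borel.

**Noise.** The noise has *scale* $\sigma$ if the $e_t^\ell$ are independent, have densities, and satisfy

$$d_{\mathrm{TV}}(e_t^\ell,\;e_t^\ell+v)\le\tfrac12\qquad\text{whenever }\|v\|\le\sigma,$$

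where $d_{\mathrm{TV}}$ is the total variation distance between the laws. Any fixed density satisfies this for some $\sigma>0$, because translation is continuous in $L^1$. Isotropic Gaussian noise with standard deviation $\sigma$ has scale $\sigma$ in the Euclidean norm, in every dimension.

**Overflow.** Fix sets $K_\ell\subset\mathbb R^{d_\ell}$ of diameter at most $D$, where $D>0$. A run of length $L$ *overflows* if $h_t^\ell\notin K_\ell$ for some $\ell$ and some $1\le t\le L$.

**Theorem 4.1 (Typical runs forget).**

1. *Consider a clocked stack of depth $s$ with noise of scale $\sigma$, and let $N=\lceil D/\sigma\rceil$. Let $h$ and $h'$ be its runs on the same word of length $L$ from two code points. If each overflows with probability at most $\varepsilon$, then*
$$d_{\mathrm{TV}}(h_L,h_L')\le\beta:=2^s\exp\!\Big(-\frac{L}{9N^2}\Big)+2\varepsilon.$$
2. *Let $0<\varepsilon<1$, let the noise be uniform on $[-\sigma,\sigma]$, which has scale $\sigma$, and let $K_\ell=[-D/2,D/2]$. Put*
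$$L=s\left\lfloor\frac{D^2}{32\sigma^2\ln(2s/\varepsilon)}\right\rfloor .$$
*There is a clocked stack of $s$ scalar layers that, on each word of length $L$, tracks parity at all steps without overflow with probability at least $1-\varepsilon$.*

For a nondefinite target, every length has a word that keeps two initial states apart. Averaged over these two states, no readout succeeds with probability above $(1+\beta)/2$. If the symbols act by permutations and all initial states meet the overflow bound, then on *every* word the accuracy from a uniform initial state is at most $1/n+\beta$.

If the stack has constant range and the noise lies in the $\eta$-ball, one may take $\varepsilon=0$. Accuracy on a group task then falls to chance exponentially fast.

## 5 Floating point adds one bit per layer

A floating-point format lets the state grow, but its errors grow with the state. We model a fixed mantissa with an unbounded exponent shared within each layer.

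**Definition 5.1 (Realization in floating point).** A *floating trajectory* at level $\eta$ is a solution of (1) with

$$\|e_t^\ell\|\le\eta\,(1+\|z_t^\ell\|)\qquad\text{for all }t,\ell.$$

An unclocked stack *realizes the target in floating point* if, for some $\eta>0$, the readout is correct at every length along every floating trajectory from a code point. No bound on the hidden state is required.

This asks less than bounded realization. If all layers stay within norm $M$ along $\eta$-trajectories, then so do the exact results $z_t^\ell$. By induction, floating trajectories at level $\eta/(1+M)$ are then $\eta$-trajectories.

It asks strictly less. The scalar maps $h\mapsto\pm2h$ and $h\mapsto\pm2$ keep, flip and overwrite a sign forever, so one layer realizes parity and the flip-flop. The next theorem shows that dense matrices, rotations and large widths realize no automaton that these four maps cannot.

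**Theorem 5.2 (Exact class in floating point).**

1. *The following are equivalent.*
   - *(a) Some stack realizes the target in floating point.*
   - *(b) For every word $w$, the length of every cycle of $\delta_w$ is a power of two.*
   - *(c) Every group contained in the transition monoid is a 2-group.*
   - *(d) Some stack of scalar layers realizes the target in floating point at level $1/3$.*
2. *If a stack of depth $s$ realizes the target in floating point, then for every nonempty word $w$, at most $2^s$ states lie on cycles of $\delta_w$.*
3. *The word problem of a nontrivial finite 2-group $G$ has least depth exactly $\log_2|G|$.*

In the word problem, $Q=G$ and the symbols are generators acting by left multiplication. Among the benchmarks of Brandoit et al., $\mathbb Z_2$ needs one layer and $\mathbb Z_{16}$ needs exactly four. The groups $S_3$, $S_4$, $A_5$ and $M_{11}$ are out of reach at every depth.

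The reason is that relative errors can close the segment between two trajectories unless they eventually point in roughly opposite directions. Three vectors cannot all be opposed in pairs, so two of any three trajectories can be merged.

**Remark 5.3 (Scope of the error model).** The blocks of a block-diagonal layer can be counted as separate layers, each with its own exponent. Part 1 therefore covers multi-head and complex diagonal layers, and real diagonal layers with coordinatewise errors. It does not cover coordinatewise errors combined with exact permutation matrices, since such errors never change a sign that is bounded away from zero.

## 6 Discussion

In all three settings, depth rather than width governs the limit on how long an affine stack remembers. A layer adds about $(\ln2)D/2\eta$ steps against worst-case perturbations, at most $O(D^2/\sigma^2)$ steps against noise, and one permanent bit in floating point. Width enters these bounds only through the norm in which the range and the errors are measured. The advantage of restoring recurrences, such as the Neural Finite-State Machine of Brandoit et al., thus persists on typical runs and with unbounded states.

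Three questions remain. The two parts of Theorem 4.1 differ by a factor $\log s$. That theorem assumes noise independent of the state, which actual rounding is not. Finally, Theorem 5.2 is a worst-case statement, and we have not proved a version for random relative errors.

## Appendix A. Related work

**Affine recurrences under bounded perturbations.** The closest work is Brandoit et al. (2026). Besides the theorem we strengthen, they bound the horizon of one contracting layer (Corollary F.14) and of one isometric layer (Proposition F.15). We build on three of their ideas: pushing two runs toward each other, induction over the layers, and realizing definite automata by a shift register (Proposition F.13). Earlier, Dankowiakowski and Ronca (2025) showed that state space models cannot robustly recognize the flip-flop language. Chung et al. (2026) showed that an affine map fixing the state representations cannot correct errors along their differences.

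**Random noise.** Maass and Sontag (1999) showed that Gaussian and similarly spread noise reduces analog networks, nonlinear ones included, to definite languages. Theorem 4.1 also applies to noise of arbitrarily small support, under which restoring recurrences never err. Li et al. (2026) compute an inverse-square noise scaling for one scalar parity counter. We obtain it as an upper bound for all stacks. Our one-step coupling is that of Mineka (1973).

**Algebraic classifications.** Without perturbations, the reachable groups depend on the structure of the matrices. Complex diagonal stacks reach the solvable groups (Shakerinava et al., 2026), and Rochau (2026) classifies bounded continuous stacks by block size. Nowak et al. (2026) treat fixed deterministic arithmetics through wreath products. Grazzi et al. (2025) show that, in their finite-precision model, counting modulo a number that is not a power of two requires nonreal eigenvalues. In Theorem 5.2 the same powers of two appear with no condition on the spectrum.

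The constructive half of that theorem gives one neuron to each Krohn–Rhodes factor, as Knorozova and Ronca (2024) do for nonlinear neurons. The intuition for the other half, that one attractor in projective space lifts to at most two on the sphere, is familiar from control theory (Colonius and Kliemann, 2000).

## Appendix B. Proofs of theorems and lemmas

A layer never reads the layers above it. A trajectory can therefore be built one layer at a time, and once the lower layers are fixed, the next layer follows a fixed sequence of affine maps. We use this in all three parts.

### B.1 Bounded perturbations

**Lemma B.1 (Merging one layer).** *Let $1\le i\le j$, and let $F_{i+1},\dots,F_j$ be affine maps of a normed space. A run from a point $u$ is a sequence $h_i=u+e_i$, $h_t=F_t(h_{t-1})+e_t$, with all $\|e_t\|\le\eta$. Suppose that every run $h$ from $u$ and every run $h'$ from $u'$ satisfy $\|h_t-h_t'\|\le D_t$ for $i\le t\le j$. If $[i,j]$ is not short, then some such pair has $h_j=h_j'$.*

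*Proof.* Let $u_t,u_t'$ be the unperturbed runs and $\Delta_t=u_t-u_t'$. If some $\Delta_t$ vanishes, these runs agree at step $j$. Otherwise put

$$\mu_{i-1}=0,\qquad\mu_t=\mu_{t-1}+\frac{2\eta}{\|\Delta_t\|}.$$

Since $F_t$ is affine, $F_t(u_{t-1}+c\Delta_{t-1})=u_t+c\Delta_t$ for every real $c$, and likewise for $u'$. Hence, for $\theta\in[-1,1]$,

$$h_t=u_t+\tfrac\theta2\mu_t\Delta_t,\qquad h_t'=u_t'-\tfrac\theta2\mu_t\Delta_t$$

are runs whose perturbations have norm $|\theta|\eta$. Their difference is $(1+\theta\mu_t)\Delta_t$.

Taking $\theta=1$ gives $(1+\mu_t)\|\Delta_t\|\le D_t$. Therefore $\mu_t-\mu_{t-1}\ge(1-\kappa_t)(1+\mu_t)$, that is,

$$\kappa_t(1+\mu_t)\ge1+\mu_{t-1}.$$

Iterating gives $(1+\mu_j)\prod_{t=i}^j\kappa_t\ge1$. The product is at most $1/2$, so $\mu_j\ge1$. The choice $\theta=-1/\mu_j$ is then admissible and gives $h_j=h_j'$. ∎

Set $T_0=1$. Let $T_\ell$ be the least $t\ge T_{\ell-1}$ such that $[T_{\ell-1},t]$ is not short, or $\infty$ if there is none.

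**Proposition B.2 (Merging a stack).** *Consider a clocked stack of depth $s$ and range $(D_t)$, and let $L\ge T_s$ be an integer. Let $w,w'$ be words of length $L$ that differ at most in their first symbol. For all $q,q'\in Q$, there are $\eta$-trajectories of $w$ from $\iota(q)$ and of $w'$ from $\iota(q')$ with the same endpoint. If the stack is correct up to $L$, then $\delta_w(q)=\delta_{w'}(q')$.*

*Proof.* We build the two trajectories layer by layer, so that layer $\ell$ agrees from step $T_\ell$ on. Suppose this has been done below layer $\ell$, and put $i=T_{\ell-1}$. For $t>i$, the symbols agree, and the lower layers agree at steps $t-1$ and $t$. Layer $\ell$ therefore follows the same affine map $F_t$ in both trajectories.

Leave layer $\ell$ unperturbed before step $i$, and let $u,u'$ be its exact results at step $i$. Any runs from $u$ and $u'$ extend to $\eta$-trajectories of the stack by leaving the upper layers unperturbed. They thus stay within $D_t$ of each other. Lemma B.1 makes layer $\ell$ agree at step $T_\ell$, and we leave it unperturbed afterwards. ∎

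**Proof of Theorem 3.1.** *Necessity.* The target is not $L$-definite, so Proposition B.2 with $w=w'$ forces $T_s>L$. Let $\ell\le s$ be least with $T_\ell>L$. The intervals $[T_{k-1},T_k-1]$ for $1\le k<\ell$, followed by $[T_{\ell-1},L]$, partition $\{1,\dots,L\}$. Each is short or empty.

*Sufficiency.* Let $I_1,\dots,I_r$, with $r\le s$, be the short intervals in increasing order. Give every layer the space $\mathbb R^Q$ with the $\ell_1$ norm and basis vectors $\mathbf 1_q$. Define $P_x\mathbf 1_q=\mathbf 1_{\delta_x(q)}$, a matrix of operator norm one. Put $D_0=D_1$. Encode $q$ by $\frac{D_0}2\mathbf 1_q$ in layer 1 and zero elsewhere.

Layer $\ell$ is *active* during $I_\ell$, and the updates are as follows.

- An inactive layer has $z_t^\ell=0$.
- At the first step of $I_\ell$, for $\ell\ge2$, set $z_t^\ell=\kappa_t\frac{D_t}2\mathbf 1_{\delta_{x_t}(p)}$, where $p$ indexes the largest coordinate of $h_{t-1}^{\ell-1}$.
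- At every other active step, set $z_t^\ell=\kappa_t\frac{D_t}{D_{t-1}}P_{x_t}h_{t-1}^\ell$.

The readout returns the index of the largest coordinate of the active layer, or of layer 1 at $t=0$.

Let $q_t$ be the true state. For $t\in I_\ell$, let $\gamma_t$ be the product of the $\kappa_k$ over $k\in I_\ell$ with $k\le t$. We claim that

$$\Big\|\tfrac2{D_t}h_t^\ell-\gamma_t\mathbf 1_{q_t}\Big\|_1\le1-\gamma_t. \tag{2}$$

Since $\gamma_t>1/2$, inequality (2) makes $q_t$ the unique largest coordinate.

We prove (2) by induction on $t$. The rescaled perturbation $\frac2{D_t}e_t^\ell$ has norm at most $1-\kappa_t$. At the first step of an interval this gives (2) directly, using $p=q_{t-1}$ when $\ell\ge2$. At a later step, the left side is at most $\kappa_t(1-\gamma_{t-1})+(1-\kappa_t)=1-\gamma_t$.

The readout is therefore correct. By (2), an active layer has norm at most $D_t/2$, and an inactive layer has norm at most $\eta<D_t/2$. So the stack has range $(D_t)$. ∎

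**Proof of Theorem 3.2.** *Upper bounds.* An interval is short exactly when it has at most $m$ steps. Theorem 3.1 thus gives the clocked claim of part 2.

We also have $T_s=sm+1$. If a stack is correct at every length, Proposition B.2 gives $\delta_v(\delta_x(q))=\delta_v(\delta_{x'}(q'))$ for all $x,x',q,q'$ and all words $v$ of length $sm$. The target is then $(sm+1)$-definite. It is $sm$-definite if every state has the form $\delta_x(q)$.

*Construction without a clock.* Put $\kappa=1-2\eta/D$. Assign distinct sign vectors $c(y)\in\{\pm1\}^p$ to the *tokens* $y\in\Sigma\sqcup Q$. Each layer consists of $m$ slots in $\mathbb R^p$ and carries the maximum norm. Encode $q$ by writing $\frac D2c(q)$ in all $sm$ slots. The exact update is as follows.

- The first slot of layer 1 becomes $\kappa\frac D2c(x_t)$.
- The first slot of a higher layer becomes $\kappa\frac D2$ times the sign vector of the old last slot of the layer below.
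- Every other slot becomes $\kappa$ times the old value of the slot before it.

Number the slots $1,\dots,sm$ through the stack. The intended token of slot $i$ at step $t$ is $x_{t-i+1}$ if $i\le t$, and $q$ otherwise.

Take a coordinate of the $j$-th slot of a layer, and multiply it by $2/D$ and by its intended sign. We claim that the result lies in $[2\kappa^j-1,\,1]$. Since $2\kappa^m>1$, this makes all signs correct. At $t=0$ the result is $1$. At a later step, by induction, a first slot gives a value within $1-\kappa$ of $\kappa$. Any other slot gives a value between $\kappa(2\kappa^{j-1}-1)-(1-\kappa)=2\kappa^j-1$ and $\kappa+(1-\kappa)=1$. This proves the claim.

The stack thus has range $D$, and the readout can recover all tokens. For $t<sm$ it sees $q$ and the whole word, so every target is tracked up to $sm-1$. For $t\ge sm$ it sees the last $sm$ symbols, which determine the state of an $sm$-definite target. ∎

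**Proof of Corollary 3.3.** If $\sum_t1/D_t=\infty$, then $\prod_{t\ge i}\kappa_t=0$ for every $i$. Hence $T_s$ is finite for every $s$. By Proposition B.2, a stack of depth $s$ that is correct at every length has a $T_s$-definite target.

If the series converges, then $\prod_{t\ge i}\kappa_t\ge1-\sum_{t\ge i}2\eta/D_t>1/2$ for some $i$. Single steps are short because $D_t>4\eta$. The construction for Theorem 3.1 applies unchanged to the intervals $\{1\},\dots,\{i-1\},[i,\infty)$. ∎

### B.2 Random perturbations

**Lemma B.3 (Mineka's coupling).** *Let $f$ be a density whose total variation distance from its translate by $v$ is at most $1/2$. There are random variables $(e,e',\xi)$ such that $e$ and $e'$ have density $f$, $e-e'=\xi v$, and $\xi$ takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.*

*Proof.* The function $\min(f(u),f(u+v))$ has integral at least $1/2$. Multiply it by a constant at most $1/2$ to obtain a function $\omega$ of integral $1/4$. Then $f(u)-\omega(u)-\omega(u-v)$ is nonnegative and has integral $1/2$.

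Give the triples $(u+v,u,1)$ and $(u,u+v,-1)$ the weight $\omega(u)\,du$ each. Give $(u,u,0)$ the weight $(f(u)-\omega(u)-\omega(u-v))\,du$. Both $e$ and $e'$ then have density $f$. The construction is measurable in $v$. ∎

**Proof of Theorem 4.1, part 1.** We couple the two runs and bound $\Pr(h_L\ne h_L')$.

*The coupling.* We draw the noise of layer 1 for $t=1,\dots,L$, then that of layer 2, and so on. Unless stated otherwise, the two runs receive identical noise.

Set $\tau_0=0$. Suppose that the layers below $\ell$ have been merged and agree from step $\tau_{\ell-1}\le L$ on. For $t>\tau_{\ell-1}$, layer $\ell$ has the same coefficients in both runs, and they are already determined up to step $L$. From step $\tau_{\ell-1}$, we treat layer $\ell$ in *rounds*. At the start of a round, at step $r$, put

$$\Delta_r=h_r^\ell-h_r'^{\,\ell},\qquad\Delta_t=A_t^\ell\Delta_{t-1}\quad(r<t\le L).$$

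If $\|\Delta_t\|>D$ for some $t\in(r,L]$, we *abort*: all remaining noise is identical in the two runs.

Otherwise, at each step $t>r$ of the round, we draw the noise of layer $\ell$ by Lemma B.3 with $v=\Delta_t/N$, which has norm at most $\sigma$. By induction,

$$h_t^\ell-h_t'^{\,\ell}=\frac{X_t}N\Delta_t,\qquad X_r=N,\quad X_t=X_{t-1}+\xi_t.$$

If $X_t$ reaches $2N$, a new round starts at step $t$. If it reaches $0$, we set $\tau_\ell=t$. The layer is then merged, and identical noise keeps it so. If step $L$ passes without a merge, the higher layers receive identical noise.

Conditionally on all earlier draws, each noise variable of each run has its prescribed law. Each run therefore has the correct distribution.

*An abort implies an overflow.* After an abort in layer $\ell$, identical noise gives $h_t^\ell-h_t'^{\,\ell}=\Delta_t$ for $t>r$. At some step this has norm above $D$, so one of the two runs is outside $K_\ell$. Hence $\Pr(\text{abort})\le2\varepsilon$.

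*The time to merge.* The variables $\xi_1,\xi_2,\dots$ are drawn in this order, one per step, and each has the law of Lemma B.3 conditionally on all earlier draws. When the construction stops drawing them, extend the sequence by independent copies. The resulting sequence is i.i.d.

It drives a Markov chain $(J_t,X_t)$, in which $J_t$ counts the layers still to be merged. The chain starts at $(s,N)$ and adds $\xi_t$ to $X$. When $X$ reaches $2N$, it is reset to $N$. When $X$ reaches $0$, it is reset to $N$ and $J$ decreases by one. The chain stops at $J=0$. If there is no abort and $J_L=0$, then $h_L=h_L'$.

Define

$$g(x)=1+\frac{x(3N-x)}{2N^2},\qquad V_t=\begin{cases}2^{J_t-1}g(X_t)&\text{if }J_t\ge1,\\0&\text{if }J_t=0.\end{cases}$$

Since $g(0)=1$ and $g(N)=g(2N)=2$, no reset increases $V$. On $[0,2N]$ we have $1\le g\le17/8$. Using $\mathbb E\xi=0$ and $\mathbb E\xi^2=1/2$,

$$\mathbb E\,g(x+\xi)=g(x)-\frac1{4N^2}\le\Big(1-\frac1{9N^2}\Big)g(x).$$

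As $V_0=2^s$, it follows that $\Pr(J_L\ge1)\le\mathbb EV_L\le2^se^{-L/(9N^2)}$. Adding the probability of an abort gives $\Pr(h_L\ne h_L')\le\beta$, which bounds the total variation distance. ∎

For the two consequences stated after the theorem, note that the events $\{\pi(h_L)=p\}$ are disjoint for distinct $p$. Changing the initial state moves the probability of each by at most $\beta$.

**Proof of Theorem 4.1, part 2.** Let $k=L/s$. We may assume $k\ge1$, which implies $D\ge2\sigma$. Represent the parity at step $t$ by a sign $y_t$, and encode $y_0$ as $y_0D/4$ in layer 1.

Layer $\ell$ is active during the $\ell$-th block of $k$ steps and has $z_t^\ell=0$ otherwise. An active layer multiplies its old value by $\pm1$ according to the symbol. At its first active step, a layer $\ell\ge2$ uses $\frac D4\operatorname{sign}(h_{t-1}^{\ell-1})$ in place of its old value. The readout is the sign of the active layer.

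If a block starts from the correct sign, then $h_t^\ell=y_t(D/4+S_t)$ throughout it, where $S_t$ is the sum of the $y_ie_i^\ell$ over the steps $i\le t$ of the block. These terms are independent, centered and bounded by $\sigma$. The maximal form of Hoeffding's inequality (Hoeffding, 1963) gives

$$\Pr\big(\max_t|S_t|\ge D/4\big)\le2\exp\!\Big(-\frac{D^2}{32k\sigma^2}\Big)\le\frac\varepsilon s.$$

Outside these $s$ events, every sign is correct and no layer leaves $[-D/2,D/2]$. ∎

### B.3 Relative perturbations

For the impossibility claims we may take all norms Euclidean. Indeed, if $c^{-1}\|\cdot\|_2\le\|\cdot\|\le c\|\cdot\|_2$ with $c\ge1$, a Euclidean floating trajectory at level $\eta/c^2$ is a floating trajectory at level $\eta$.

**Lemma B.4 (Two of any three points merge).** *Let $F_1,F_2,\dots$ be affine maps of a Euclidean space, and let $\eta>0$. Call $(h_t)$ a run if $\|h_t-F_t(h_{t-1})\|\le\eta(1+\|F_t(h_{t-1})\|)$ for all $t$. Among any three initial points, two have runs that agree from some step on.*

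*Proof.* Call two vectors $u,v$ *aligned* if $\langle u,v\rangle\ge-\frac12\|u\|\|v\|$. Among any three vectors, two are aligned. This is clear if one is zero. Otherwise, if no two were aligned, the sum of the three normalized vectors would have negative squared norm. Hence two of the three unperturbed runs, say $(u_t)$ and $(v_t)$, are aligned at infinitely many steps. We may assume $u_1\ne v_1$.

Aligned vectors satisfy

$$\|u+v\|^2\ge\|u\|^2+\|v\|^2-\|u\|\|v\|\ge\tfrac14(\|u\|+\|v\|)^2.$$

Nonnegative multiples of aligned vectors are aligned. So for $0\le\lambda\le1/2$,

$$\|(1-\lambda)u+\lambda v\|\ge\tfrac12\big((1-\lambda)\|u\|+\lambda\|v\|\big)\ge\tfrac\lambda2\|u-v\|, \tag{3}$$

and the same holds with $u$ and $v$ exchanged.

Set $\lambda_0=0$ and $\lambda_1=\min\{\frac12,\eta/\|u_1-v_1\|\}$. For $t\ge2$, set $\lambda_t=\min\{\frac12,(1+\frac\eta2)\lambda_{t-1}\}$ if $u_t$ and $v_t$ are aligned, and $\lambda_t=\lambda_{t-1}$ otherwise. Define

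$$h_t=(1-\lambda_t)u_t+\lambda_tv_t,\qquad h_t'=\lambda_tu_t+(1-\lambda_t)v_t.$$

Since $F_t$ is affine, $F_t(h_{t-1})=(1-\lambda_{t-1})u_t+\lambda_{t-1}v_t$. The perturbation at step $t$ thus has norm $(\lambda_t-\lambda_{t-1})\|u_t-v_t\|$. At $t=1$ this is at most $\eta$. At a later aligned step it is at most $\frac\eta2\lambda_{t-1}\|u_t-v_t\|$, which is at most $\eta\|F_t(h_{t-1})\|$ by (3). At all other steps it is zero.

So $h$ is a run, and by symmetry so is $h'$. There are infinitely many aligned steps, so $\lambda_t$ eventually equals $1/2$, and then $h_t=h_t'$. ∎

Now fix an unclocked stack, a level $\eta$ and a nonempty word $w$. An *$\ell$-state* is a value of the first $\ell$ layers. Write $h\to^rg$ if some floating trajectory of $w^r$ leads from the $\ell$-state $h$ to the $\ell$-state $g$. Such trajectories can be concatenated, because there is no clock. Lemma B.4 gives the following fact.

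**(∗)** *If three $\ell$-states agree on their first $\ell-1$ layers, then two of them lead to a common $\ell$-state in the same number of copies of $w$, with the first $\ell-1$ layers unperturbed.*

Indeed, run the lower layers unperturbed on $www\cdots$. Layer $\ell$ then follows one sequence of affine maps in all three cases, and the lemma applies.

Say that $h$ has a *gap* $k$ *ending at* $g$ if $h\to^rg$ and $h\to^{r+k}g$ for some $r\ge0$.

**Lemma B.5 (Each layer doubles the gap).** *Every $\ell$-state has a gap $2^\ell$.*

*Proof.* Suppose that $h$ has a gap $k$ ending at $g$, and that $g$ has a gap $k'$ ending at $g'$. By concatenation there is an $r$ such that $h$ leads to $g'$ in each of

$$r,\quad r+k,\quad r+k',\quad r+k+k' \tag{4}$$

copies of $w$.

We argue by induction on $\ell$. There is only one $0$-state, and it has a gap $1$. Suppose that every $(\ell-1)$-state has a gap $k=2^{\ell-1}$, and let $h$ be an $\ell$-state.

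By (4) with $k'=k$, the lower layers of $h$ lead to one and the same $(\ell-1)$-state in $r$, $r+k$ and $r+2k$ copies. Extend these three trajectories to layer $\ell$ without perturbing it. Their endpoints agree on the lower layers, so by (∗) two of them lead to a common state in equally many further copies. Thus every $\ell$-state has a gap $k$ or a gap $2k$.

If $h$ has a gap $k$ ending at $g$, then $g$ in turn has a gap $k'\in\{k,2k\}$. In both cases two of the numbers in (4) differ by $2k$. So $h$ has a gap $2k$. ∎

**Proof of Theorem 5.2, part 1.**

*(a) ⇒ (b).* The empty word has only cycles of length one, so let $w$ be nonempty and let $q$ lie on a cycle of $\delta_w$. By Lemma B.5, floating trajectories of $w^r$ and $w^{r+2^s}$ from $\iota(q)$ share an endpoint, for some $r$. Correctness gives $\delta_w^r(q)=\delta_w^{r+2^s}(q)$. The length of the cycle therefore divides $2^s$.

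*(b) ⇒ (c).* Let $f$ belong to a group contained in the transition monoid. By (b), $f^{r+2^j}=f^r$ for all large $r$ and $j$. Cancelling in the group shows that the order of $f$ is a power of two. By Cauchy's theorem, the group is a 2-group.

*(c) ⇒ (d).* We use the Krohn–Rhodes theorem in the following form (Krohn and Rhodes, 1965; Ginzburg, 1968).

> Every finite semiautomaton is a homomorphic image of a subautomaton of a cascade in which each factor is either a two-state automaton or the regular action of a simple group that is a quotient of a group contained in the transition monoid.

In a cascade, the map applied to a factor is selected by the input symbol and by the old states of the earlier factors. Under (c), the only possible simple group is $\mathbb Z_2$, so every factor has two states.

Give each factor a scalar layer whose sign is its state, with initial value $\pm1$. Implement the four maps of a two-element set by

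$$h\mapsto2h,\qquad h\mapsto-2h,\qquad h\mapsto2,\qquad h\mapsto-2,$$

selected by the symbol and the old signs of the lower layers. If $|h_{t-1}^\ell|\ge1$, then $|z_t^\ell|\ge2$, and at level $1/3$,

$$|z_t^\ell|-|e_t^\ell|\ge\frac{2|z_t^\ell|-1}3\ge1.$$

So $h_t^\ell$ has the sign of $z_t^\ell$, and $|h_t^\ell|\ge1$. By induction the signs follow the cascade exactly. Encode each $q$ by one of its preimages in the subautomaton, and read out through the homomorphism.

*(d) ⇒ (a)* is immediate. ∎

**Proof of Theorem 5.2, part 2.** We claim that the members of any finite family of $\ell$-states can be led, in a common number of copies of $w$, to at most $2^\ell$ distinct $\ell$-states.

This is trivial for $\ell=0$. For $\ell\ge1$, first use the induction hypothesis to leave at most $2^{\ell-1}$ distinct values of the lower layers. From then on keep those layers unperturbed, so that this number cannot increase. While more than $2^\ell$ distinct $\ell$-states remain, three of them share their lower layers. Merge two of these by (∗), run the other states unperturbed for the same time, and let equal states follow the same trajectory. The number of distinct states decreases, which proves the claim.

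Apply the claim with $\ell=s$ to the code points of the states on cycles of $\delta_w$. Every power of $\delta_w$ keeps these states distinct, so correctness requires distinct hidden endpoints. There are therefore at most $2^s$ such states. ∎

**Proof of Theorem 5.2, part 3.** A generator permutes $G$, so all $|G|$ states lie on its cycles. Part 2 gives $s\ge\log_2|G|$.

For the converse we use the classical coset decomposition. Let $|G|=2^k$, and choose subgroups $G=G_0>G_1>\dots>G_k=\{1\}$, each of index two in the previous one. Label by $\pm1$ the two left cosets of $G_\ell$ inside each left coset of $G_{\ell-1}$. Let the $\ell$-th bit of $g$ be the label of $gG_\ell$.

The first $\ell$ bits of $g$ determine $gG_\ell$. Together with a symbol $x$, they determine $xgG_\ell$, and hence the $\ell$-th bit of $xg$. The word problem is thus a cascade of $k$ two-state factors, which the construction in part 1 realizes with $k$ layers. ∎
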